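# Determining the Cost of Expressive GNNs from Their Symmetries

Claude

*Autonomous unpublished manuscript*

## Abstract

On sparse graphs, a Subgraph GNN layer has quadratic cost, while known architectures with 3-WL expressive power have cubic cost. Many designs try to lower these costs by adapting the computation to the input graph. We address two questions: (1) *Can an equivariant architecture exploit sparsity to reach $k$-WL more cheaply?* and (2) *Can one retain the power of Subgraph GNNs at subquadratic cost?* Both answers are negative, already for maximum degree three. We consider all networks whose neurons are permuted by the automorphisms of the graph, with any wiring, depth and aggregation functions. For $k\ge3$, such a network needs $\Omega(n^k)$ neurons in one layer to match $k$-WL. If it has polynomial width, it must also store $\Omega(n^{k-1})$ activations in one layer. Matching node-marking Subgraph GNNs needs $\Omega(n^2)$ neurons. These bounds are unconditional and tight up to constant factors. For networks of polynomial width, the neuron bounds hold up to logarithmic factors even if only non-zero activations are counted.

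## 1 Introduction

Graph Neural Networks (GNNs) that go beyond message passing pay for their expressive power in computation. Architectures that match the Weisfeiler-Leman test $k$-WL perform about $n^k$ operations per layer, however few edges the graph has [18]. Subgraph GNNs are cheaper: they run message passing on $n$ modified copies of the graph, at cost $O(n^2)$ when degrees are bounded [4]. Frasca et al. [13] bounded these models by 3-WL and asked whether they attain it. Zhang et al. [27] showed that they do not, and that neither do several stronger refinement procedures of the same cost.

Each result of this kind excludes a given list of layers and selection policies. It leaves open whether some other design could offer 3-WL at quadratic cost, or the power of Subgraph GNNs at nearly linear cost. Morris et al. [19, Challenge II.5] pose the general problem: find lower bounds on the time and space that a GNN needs for a prescribed expressive power, and decide whether existing architectures are optimal.

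**Main contributions.** We solve this problem for the WL and node-marking hierarchies, over all networks whose neurons are permuted by the automorphisms of the graph. The wiring may be any function of the adjacency matrix, even an uncomputable one. On node-attributed graphs of maximum degree three, the optimal costs per layer among architectures of polynomial width are as follows.

| Required power | Optimal cost per layer | Attained by |
|---|---|---|
| One marked node | $\Theta(n^2)$ neurons | DS-GNN, SUN |
| $k-1$ marked nodes | $\Theta(n^k)$ neurons | Higher-order Subgraph GNNs |
| 3-WL | $\Theta(n^3)$ neurons, $\Theta(n^2)$ stored | PPGN |
| $k$-WL, $k\ge3$ | $\Theta(n^k)$ neurons, $\Theta(n^{k-1})$ stored | Folklore WL networks |

In particular, a Subgraph GNN with an equivariant structure-based policy needs $\Omega(n^2)$ subgraphs to reach 3-WL, however they are chosen.

Our main tool is a symmetry analysis suited to bounded degree. Connected graphs of degree three do not admit the large symmetric groups used in existing circuit lower bounds. They do admit wreath products with large cyclic 2-groups. We show that a neuron moved by many of their central factors has a large orbit.

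We also treat networks that choose their computation after seeing the features. Selecting among polynomially many candidate computations saves at most a polylogarithmic factor. If the network may create and merge cells freely, we prove a bound of $n^{\Omega(k)}$, which is tight only up to the constant in the exponent.

## 2 Previous and related work

**Efficient expressive GNNs.** Proposals for reducing cost include local variants of WL [20], learned or coarsened bags of subgraphs [3, 5, 25], and Folklore variants with quadratic memory [12]. Their limitations have been studied family by family [13, 25, 27]. Our model requires equivariance only under the automorphisms of the given graph, a viewpoint taken from natural graph networks [11].

**Lower bounds on cost.** Tahmasebi et al. [26] give information-theoretic and conditional bounds for GNNs that count substructures. Curticapean et al. [7] prove that deciding $k$-WL equivalence takes time $n^{k-2-\varepsilon}$ on multitape Turing machines, for $k\ge4$ in our numbering. That bound concerns the exact equivalence relation, so it does not constrain a model that is allowed to separate more graphs.

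**Symmetric circuits.** The closest methods are the support theorems of Anderson and Dawar [1] and Dawar and Wilsenach [9, 10]. They relate symmetric circuits of size $n^{\Theta(k)}$ to $\Theta(k)$-WL; see also [14, 24, 28]. These theorems need a symmetry group containing large alternating groups. For graph inputs the group is usually $S_n$, so the wiring cannot depend on the graph and sparse computation is not modelled. Our bounds allow such dependence and give exact exponents.

Our instances use the parity system of Cai, Fürer and Immerman [6], with the twist moved like a robber, as in [8]. Packing several vertices of a clique into one node is the device of Nešetřil and Poljak [22].

**Adaptive computation.** Section 6 uses a model in the style of Deep Weisfeiler Leman [15], which captures Choiceless Polynomial Time. Recent preprints separate this logic from polynomial time [23], including on cubic graph isomorphism [29]. Our question there is the exponent needed at a fixed WL level. We borrow an idea that we recall from [23]: labels on the faces of a complex, permuted by a nonabelian group, force small supports for a central subgroup.

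## 3 Equivariant networks and their cost

**Notation.** A graph $(A,X)$ has adjacency matrix $A$ and node features $X$. It is *subcubic* if its maximum degree is at most three. We number WL as in [13], so $k$-WL is equivalent to $(k-1)$-FWL. For $k\ge2$, it separates two graphs exactly when some first-order sentence with counting quantifiers and $k$ variables does; 1-WL corresponds to two variables [6].

The *$\ell$-marking test* runs 1-WL once for each ordered $\ell$-tuple of nodes, with mark $i$ on the $i$-th entry, and returns the multiset of results (cf. [25]). For $\ell=1$, this is the power of DS-GNN with node marking, which SUN and ReIGN(2) subsume [13]. Throughout, $k$ is fixed.

**Formalising equivariant networks.**

**Definition 1 (Equivariant network).** A *network over $A$* is a finite acyclic directed multigraph of *neurons* and labelled *wires*. It has one output neuron, and one input neuron per node, which holds that node's feature. Each non-input neuron $h$ applies an arbitrary function $f_h$ to the multiset of (label, value) pairs on its incoming wires.

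The network is *equivariant* if $\mathrm{Aut}(A)$ acts on the neurons, preserving the labelled wires and the functions $f_h$, permuting the inputs as it permutes the nodes, and fixing the output. The neurons are partitioned into $\mathrm{Aut}(A)$-invariant *layers*.

We write $h(X)$ for the value of $h$ on features $X$. Induction along the wires gives
$$(\gamma h)(\gamma X)=h(X)\qquad\text{for all }\gamma\in\mathrm{Aut}(A).\tag{1}$$

A neuron may hold a vector of any dimension and apply a whole MLP. Labels allow ordered arguments and edge weights. Neurons without incoming wires supply any equivariant structural encoding of $A$ for free. The definition thus covers MPNNs, IGNs, PPGN, Subgraph GNNs, cellular networks and graph transformers, with each nonlinear message, product or attention score counted as a neuron.

**Definition 2 (Width, memory and activity).** A neuron is *stored* if it feeds at least two distinct neurons. The *width* of a network is the largest number of neurons in a layer. Its *memory* is the largest number of stored neurons in a layer. Its *activity* on $X$ is the largest number of neurons in a layer with $h(X)\ne0$.

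Width and memory formalise the usual per-layer time and space costs: a value used only once can be consumed as it is produced. We charge nothing for wires, depth or feature dimension. An architecture *matches* a test if it can separate every pair of subcubic graphs that the test separates. Its depth and weights may depend on the pair.

**Proposition 3 (Standard upper bounds).** *For $k\ge3$, $k$-WL is matched with width $O(n^k)$ and memory $O(n^{k-1})$. For $k\ge2$, the $(k-1)$-marking test is matched with width $O(n^k)$.*

Complete proofs are in Appendices A–C.

## 4 Symmetries of subcubic graphs

Let $q$ be a power of two and $D$ a finite vector space over $\mathbb F_2$. The wreath product $D\wr\mathbb Z_q$ consists of the permutations
$$(a,z)\mapsto(a+t,\;z+\varphi(a))$$
of $\mathbb Z_q\times D$, where $t\in\mathbb Z_q$ and $\varphi:\mathbb Z_q\to D$. We work with finite products
$$\Gamma=\prod_{i\in I}D_i\wr\mathbb Z_q .$$
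Two kinds of subgroup matter. The *translations* $V=\mathbb Z_q^I$ have every $\varphi_i=0$. The *flips* $Z_i\cong D_i$ are the elements of the $i$-th factor with $t=0$ and $\varphi$ constant.

**Definition 4 (Support).** For a point $x$ of a $\Gamma$-set, $\operatorname{supp}(x)$ is the set of $i\in I$ such that some element of $Z_i$ moves $x$.

Flips are central in $\Gamma$. Hence all points of an orbit $O$ have the same support, written $\operatorname{supp}(O)$.

**Lemma 5 (Large supports force large orbits).** *Let $x$ have a $\Gamma$-orbit of size $M$, and suppose $|\operatorname{supp}(x)|\ge w\ge1$. Then*
$$M\ge(q/w)^w\qquad\text{and}\qquad|Vx|\ge(q/\log_2M)^w.$$

Each index in the support therefore costs a factor of about $q$, as it would under $S_q$. Unlike $S_q$, however, $\Gamma$ is a 2-group, so its actions can be realised with binary trees.

**Lemma 6 (Equivariant maps fit in subcubic graphs).** *Take a bounded number of transitive $\Gamma$-sets, each of size at most $m$, and a bounded number of equivariant maps between them. There is a subcubic graph with $O(m)$ nodes on which $\Gamma$ acts by automorphisms, with the following properties. We call its node orbits* sorts.

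1. *Each given set is a sort.*
2. *The edges between two adjacent sorts form the graph of an equivariant map.*
3. *Each given map $p:Y\to Y'$ has a* route: *a sequence of sorts such that a walk from $y$ to $y'$ along that sequence exists exactly when $y'=p(y)$.*

## 5 A cost bound for equivariant networks

### 5.1 The hard graphs

Fix $L\ge k\ge2$. The *base graph* $B$ has vertices $1,\dots,2L$, grouped into pairs $\{2i-1,2i\}$. Two distinct vertices are adjacent if the indices of their pairs differ by at most $k-1$. In particular, $K=\{1,\dots,2k\}$ is a clique.

For a vertex $v$, let $D_v$ be the space of $\mathbb F_2$-vectors indexed by the neighbours of $v$. Put
$$\Gamma=\prod_vD_v\wr\mathbb Z_q,\qquad Y_v=\mathbb Z_q\times D_v,\qquad Y_{uv}=Y_u\times Y_v\quad(uv\in E(B)).$$
Let $A$ be the graph that Lemma 6 gives for these sets and the projections $Y_{uv}\to Y_u$ and $Y_{uv}\to Y_v$. It has $n=\Theta(q^2)$ nodes. By adding isolated nodes fixed by $\Gamma$, we obtain every large $n$.

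The features $X^0$ give each node the name of its sort and one bit:

- The bit of $(a,z)\in Y_v$ is $\sum_uz(u)$.
- The bit of $((a,z),(a',z'))\in Y_{uv}$ is $z(v)+z'(u)$.
- All other bits are zero.

For a vertex $r$ of $B$, the features $X^r$ arise from $X^0$ by complementing the bits on $Y_r$. Translations preserve all of these feature assignments.

**Lemma 7 (WL and marking separate the pair).** *For $k\ge3$, $k$-WL separates $(A,X^0)$ from $(A,X^1)$. For $L=k\ge2$, so does the $(k-1)$-marking test.*

*Proof idea:* Only $X^0$ admits one element from each $Y_v$ with all the associated bits zero. One node of $Y_{2i-1,2i}$ holds two such elements, so $k$ variables can hold $2k$ of them.

### 5.2 Optimality of WL and Subgraph GNNs

Fix an equivariant network over $A$. The group $\Gamma$ acts on it through $\mathrm{Aut}(A)$. We say that a neuron $h$ *ignores* $r$ if $h(X^r)=h(X^0)$.

**Lemma 8 (Moving the twist).** *Let $h$ be a non-input neuron and $r$ a vertex of $B$. Suppose that, for each $\Gamma$-orbit $O$ containing a neuron that feeds $h$, there is a vertex $r'$ such that:*

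1. *every neuron in $O$ ignores $r'$;*
2. *some path of $B$ from $r$ to $r'$ avoids $\operatorname{supp}(h)\cap\operatorname{supp}(O)$.*

*Then $h$ ignores $r$.*

Only the intersection of the two supports has to be avoided. This is why the bounds below are tight and allow unlimited fan-in.

**Theorem 9 (The cost of $k$-WL).** *For all integers $k\ge3$ and $C\ge1$ there is $c>0$ such that, for every large $n$, there are subcubic $n$-node graphs $(A,X^0)$ and $(A,X^1)$, separated by $k$-WL, with the following property. Every equivariant network over $A$ that separates them has:*

- **(a)** *width $W\ge cn^k$;*
- **(b)** *activity at least $cn^k/(\log_2W)^{2k}$ on $X^0$ or on $X^1$;*
- **(c)** *memory at least $cn^{k-1}$, unless $W\ge cn^C$.*

**Theorem 10 (The cost of marking).** *For every $k\ge2$, statements (a) and (b) also hold for pairs separated by the $(k-1)$-marking test.*

*Proof idea:* If no neuron has all of $K$ in its support, Lemma 8 can always move the twist out of its sight, and the output ignores it. A neuron whose support contains $K$ has $\Omega(q^{2k})=\Omega(n^k)$ copies. For (c) we take $B$ long. Neurons that are not stored can confine the twist only to a large piece of $B$. A stored neuron with small support releases it again.

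Together with Proposition 3, these theorems determine the optimal costs.

**Corollary 11 (Existing architectures are optimal).** *Among equivariant architectures, the least width that matches $k$-WL for $k\ge3$, or the $(k-1)$-marking test for $k\ge2$, is $\Theta(n^k)$. Among those of polynomial width, the least memory that matches $k$-WL is $\Theta(n^{k-1})$. Networks implementing $(k-1)$-FWL attain both bounds at once.*

The memory bound needs some restriction on width, since any network unfolds into a much larger one that stores only its inputs.

**Corollary 12 (How many subgraphs are needed).** *Consider a Subgraph GNN whose policy selects from $A$ an $\mathrm{Aut}(A)$-invariant bag of $b$ subgraphs, possibly marked. Suppose its layers keep $O(1)$ vectors per node and edge of each subgraph, updated by arbitrary equivariant multiset aggregations within and across subgraphs. Matching DS-GNN with node marking requires $b=\Omega(n)$, and matching 3-WL requires $b=\Omega(n^2)$.*

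**Further consequences.** No equivariant refinement procedure with $O(nm)$ operations per round, on graphs with $m$ edges, matches 3-WL. This includes edge-based policies with any sharing between subgraphs. No architecture with quadratic memory and polynomial width, such as those of [12] with fixed parameters, matches 4-WL.

Part (b) covers learned equivariant policies. A model that uses the features to choose among polynomially many candidate tuples or subgraphs is a network in which the skipped candidates take the value zero. To match $k$-WL, it must still evaluate $n^k/\mathrm{polylog}(n)$ neurons in one layer.

## 6 Beyond fixed wiring: rewiring networks

Part (b) gives $n^{k-o(1)}$ whenever there are at most $2^{n^{o(1)}}$ candidate neurons. A model that contracts arbitrary feature-dependent clusters can have more, and the graphs above have redundancy that contraction can remove. We therefore consider a second model.

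**Definition 13 (Rewiring network).** The state consists of finite sets (*tables*) of *cells* with features, and maps (*links*) between tables. Initially the tables are the nodes and the directed edges, with the two endpoint links. The available steps are:

1. *Update.* Recompute a cell's feature from its own feature, those of the cells it links to, the multisets of features of the cells linking to it along each link, and the equalities among its links.
2. *Bookkeeping.* Select a subtable by features, form disjoint unions of tables or links, compose links, or discard data. Subtables and unions come with inclusion links.
3. *Join.* Given any list of links $p_i:P\to R_i$ and $p_i':P'\to R_i$, add the table $\{(x,x'):p_i(x)=p'_i(x')\text{ for all }i\}$ and its two projections.
4. *Merge.* Given $p,p':P\to R$, add the table of connected components of the graph on $R$ with edges $p(x)p'(x)$, and the quotient link.

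Joined and merged cells start with a blank feature. Each step is an arbitrary function of the feature histograms of the tables seen so far. Two graphs are separated if these histograms ever differ.

There is no limit on the number of steps. Joins build the table of $k$-tuples and connect it to the edges and the $(k-1)$-tuples, so this model runs $k$-WL with tables of size $O(n^k)$.

**Theorem 14 (Rewiring leaves the exponent linear in $k$).** *For every $k\ge120$ and infinitely many $n$, there are two subcubic $n$-node graphs, separated by $k$-WL, such that every rewiring network separating them builds a table with $\Omega(n^{k/120})$ cells on one of them.*

## 7 Conclusions

Folklore WL networks and node-marking Subgraph GNNs have optimal worst-case cost for their expressive power among equivariant networks, even at maximum degree three.

The bounds require the symmetries to permute the intermediate computations, which is more than invariance of the output. They do not apply to random identifiers, sampled subgraphs, canonical node orders, or non-equivariant evaluation such as fast matrix multiplication. Breaking symmetry provably helps: subcubic graphs have canonical forms computable in polynomial time [2, 17], whereas Theorem 9 rules out any complete equivariant architecture of polynomial width. The exact exponent for rewiring networks remains open.

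## References

[1] M. Anderson and A. Dawar. On symmetric circuits and fixed-point logics. arXiv:1401.1125.

[2] L. Babai and E. M. Luks. Canonical labeling of graphs. STOC, 1983.

[3] G. Bar-Shalom, Y. Eitan, F. Frasca and H. Maron. A flexible, equivariant framework for subgraph GNNs via graph products and graph coarsening. NeurIPS, 2024.

[4] B. Bevilacqua et al. Equivariant subgraph aggregation networks. ICLR, 2022.

[5] B. Bevilacqua, M. Eliasof, E. Meirom, B. Ribeiro and H. Maron. Efficient subgraph GNNs by learning effective selection policies. ICLR, 2024.

[6] J.-Y. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica, 1992.

[7] R. Curticapean, M. Liu, D. Neuen and T. Seppelt. Lower bounds for the Weisfeiler–Leman algorithm via implicit parity systems. arXiv:2612.37711.

[8] A. Dawar and D. Richerby. The power of counting logics on restricted classes of finite structures. CSL, 2007.

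[9] A. Dawar and G. Wilsenach. Symmetric arithmetic circuits. arXiv:2002.06451.

[10] A. Dawar and G. Wilsenach. Lower bounds for symmetric circuits for the determinant. arXiv:2107.10986.

[11] P. de Haan, T. Cohen and M. Welling. Natural graph networks. NeurIPS, 2020.

[12] J. Feng et al. Extending the design space of graph neural networks by rethinking Folklore Weisfeiler-Lehman. NeurIPS, 2023.

[13] F. Frasca, B. Bevilacqua, M. M. Bronstein and H. Maron. Understanding and extending subgraph GNNs by rethinking their symmetries. NeurIPS, 2022.

[14] J. A. Grochow and J. Urisman. Geometric complexity theory and graph isomorphism. arXiv:2606.26244.

[15] M. Grohe, P. Schweitzer and D. Wiebking. Deep Weisfeiler Leman. arXiv:2003.10935.

[16] N. Linial and R. Meshulam. Homological connectivity of random 2-complexes. Combinatorica, 2006.

[17] E. M. Luks. Isomorphism of graphs of bounded valence can be tested in polynomial time. JCSS, 1982.

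[18] H. Maron, H. Ben-Hamu, H. Serviansky and Y. Lipman. Provably powerful graph networks. NeurIPS, 2019.

[19] C. Morris et al. Future directions in the theory of graph machine learning. arXiv:2402.02287.

[20] C. Morris, G. Rattan and P. Mutzel. Weisfeiler and Leman go sparse. NeurIPS, 2020.

[21] R. Meshulam and N. Wallach. Homological connectivity of random $k$-dimensional complexes. Random Structures & Algorithms, 2009.

[22] J. Nešetřil and S. Poljak. On the complexity of the subgraph problem. Comment. Math. Univ. Carolin., 1985.

[23] OpenAI. Choiceless polynomial time with counting does not capture polynomial time. Preprint, 2026. Cited from memory.

[24] B. Pago. Optimal lower bounds for symmetric modular circuits. arXiv:2604.04760.

[25] C. Qian, G. Rattan, F. Geerts, C. Morris and M. Niepert. Ordered subgraph aggregation networks. NeurIPS, 2022.

[26] B. Tahmasebi, D. Lim and S. Jegelka. The power of recursion in graph neural networks for counting substructures. AISTATS, 2023.

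[27] B. Zhang, G. Feng, Y. Du, D. He and L. Wang. A complete expressiveness hierarchy for subgraph GNNs via subgraph Weisfeiler-Lehman tests. ICML, 2023.

[28] The cost of symmetry: universality and hardness for permutation-invariant neural networks. arXiv:2612.30403.

[29] A Lean-verified proof that CPT+WSC+Rank is a proper subset of PTIME. arXiv:2612.21673.

## A Proofs for Sections 3 and 4 – Networks and symmetries

**Proof of Proposition 3.** A round of $(k-1)$-FWL uses one colour neuron for each $(k-1)$-tuple $\bar v$ and one message neuron for each pair $(\bar v,w)$. Through labelled wires, the message neuron reads the previous colours of the tuples obtained by replacing one entry of $\bar v$ with $w$. It feeds only the new colour neuron of $\bar v$, so it is not stored. The initial colour neurons read the inputs, and the output reads the final colours.

The marking test uses, in each round, one neuron for each tuple of $k-1$ roots and each node. Two pooling layers follow. In both cases $\mathrm{Aut}(A)$ acts on the indexing tuples. ∎

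**Proof of Lemma 5.** Write $\Gamma=F\rtimes V$, where $F=\prod_iF_i$ and $F_i$ is the space of functions $\mathbb Z_q\to D_i$. Let $U$ be the stabiliser of $x$, let $\tau$ be its image in $V$, and let $\tau_i\le\mathbb Z_q$ be the $i$-th projection of $\tau$.

Choose $w$ indices in $\operatorname{supp}(x)$. Among them, let $i$ maximise $|\tau_i|$, and put $s=|\tau_i|$. Since $\tau\le\prod_j\tau_j$,
$$[V:\tau]\ge(q/s)^w.$$

The subspace $U\cap F_i$ is normalised by $U$. As $F$ is abelian, conjugation acts on $F_i$ by shifts. Hence $\tau_i$ acts on $Q=F_i/(U\cap F_i)$. Let $\sigma$ be the shift by a generator of $\tau_i$, and put $\theta=1+\sigma$. Since $s$ is a power of two and the characteristic is two,
$$\theta^s=0,\qquad\theta^{s-1}=1+\sigma+\dots+\sigma^{s-1}.$$

Because $i\in\operatorname{supp}(x)$, some constant function $z\in Z_i$ is non-zero in $Q$. Let $\varphi$ agree with $z$ on one point of each coset of $\tau_i$ and vanish elsewhere. Then $\theta^{s-1}\varphi=z\ne0$ in $Q$, while $\theta^s\varphi=0$. So $\varphi,\theta\varphi,\dots,\theta^{s-1}\varphi$ are linearly independent in $Q$. As $Q$ embeds in $F/(U\cap F)$,
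$$M=[V:\tau]\,[F:U\cap F]\ge(q/s)^w\,2^s.$$

The first bound follows from $2^{s/w}\ge s/w$. Also $s\le\log_2M$, so
$$|Vx|=[V:U\cap V]\ge[V:\tau]\ge(q/\log_2M)^w.\qquad∎$$

**Proof of Lemma 6.** An equivariant map $Y\to Y'$ of transitive sets has the form $\Gamma/U\to\Gamma/U'$ with $U\le U'$. In a finite 2-group, $U$ and $U'$ are connected by a chain of subgroups of successive index two. The map therefore factors as
$$Y\cong E_0\to E_1\to\dots\to E_\ell\cong Y'$$
into equivariant two-to-one maps. For each given map, take fresh copies of the $E_j$ and join each element to its image. This adds at most $2m$ nodes.

Replace each given set $Y$ by one copy for each incident map, keeping at least one. Join consecutive copies by identity matchings, and identify $Y$ with the first copy. Finally, match $E_0$ and $E_\ell$ to the copies of $Y$ and $Y'$ reserved for their map.

All degrees are at most three. The route of a map passes through copies of $Y$, then $E_0,\dots,E_\ell$, then copies of $Y'$. ∎

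## B Proofs for Section 5 – The cost bounds

**Proof of Lemma 7.** A *solution* is a choice of $y_v=(a_v,z_v)\in Y_v$ for all $v$, such that every $y_v$ and every $(y_u,y_v)\in Y_{uv}$ has bit zero. Under $X^0$, taking all $z_v=0$ gives a solution. Under $X^1$, the sum of all these bits is one, because each $z_v(u)$ occurs twice. So $X^1$ has no solution.

For a word $\omega$ of node features, let $R_\omega(x,y)$ say that some walk from $x$ to $y$ spells $\omega$. This is expressible with three variables: keep $y$ fixed and alternate the other two along the walk.

Represent the choice $(y_v)$ by the $L$ nodes $x_i=(y_{2i-1},y_{2i})\in Y_{2i-1,2i}$. Consider an edge $uv$ of $B$, with $u$ in pair $i$ and $v$ in pair $j$, possibly with $i=j$. Follow the routes from $x_i$ forwards to $Y_u$, backwards to $Y_{uv}$, forwards to $Y_v$, and backwards to $x_j$. Require bit zero throughout, and call the resulting word $\omega(uv)$. Any walk along these routes passes through $y_u$, $(y_u,y_v)$ and $y_v$. Hence $(y_v)$ is a solution exactly when all the formulas $R_{\omega(uv)}(x_i,x_j)$ hold.

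Quantify $x_1,\dots,x_L$ in order, and test each formula as soon as its arguments have been introduced. Only indices with $|i-j|\le k-1$ occur together, so $x_j$ can reuse the variable of $x_{j-k}$. For $k\ge3$, the existence of a solution is thus a $k$-variable sentence.

Now let $L=k$, and mark $x_1,\dots,x_{k-1}$. A walk with a given word that ends at a marked node is expressible with two variables. The only condition that involves $x_k$ alone says that it and its two projections have bit zero, which also needs just two variables. So "the marked nodes extend to a solution" is a two-variable sentence. It holds for some marking of $(A,X^0)$ and for no marking of $(A,X^1)$. The multisets of 1-WL results therefore differ. ∎

**Proof of Lemma 8.** For an edge $uv$, take the flip in $Z_u$ that changes coordinate $v$, times the flip in $Z_v$ that changes coordinate $u$. This element complements the bits on $Y_u$ and $Y_v$ and preserves all others. Multiplying these elements along a path $P$ from $r$ to $r'$ gives
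$$\phi\in\prod_{v\in P}Z_v\qquad\text{with}\qquad\phi^2=1,\quad X^r=\phi X^{r'}.\tag{2}$$

Fix an orbit $O$, and take $r'$ and $P$ from the hypothesis. Write $\phi=\alpha\beta$, where $\alpha$ collects the factors with $v\notin\operatorname{supp}(h)$. The remaining factors have $v\notin\operatorname{supp}(O)$. So $\alpha$ fixes $h$, and $\beta$ fixes every $g\in O$. By (1), (2) and the hypothesis on $r'$,
$$g(X^r)=(\phi g)(X^{r'})=(\alpha g)(X^{r'})=(\alpha g)(X^0).$$

Since $\alpha$ fixes $h$, the neurons $g$ and $\alpha g$ have the same labelled wires to $h$. Thus $h$ receives the same multiset from $O$ under $X^r$ and $X^0$. This holds for each $O$, so $h(X^r)=h(X^0)$. ∎

**Proof of Theorems 9 and 10.** For Theorem 10, take $L=k$. For Theorem 9, put $w=2C$ and $L=k+(4k)^w$. Lemma 7 shows that the respective test separates the pair. Fix a network that also separates it. Its output has empty support and does not ignore $1$.

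*Width and activity.* Call a neuron *full* if its support contains $K$. Suppose that all full neurons have value zero on both $X^0$ and $X^1$. They form a $\Gamma$-invariant set, so by (1) and (2) they have value zero on every $X^r$. Thus they ignore every $r$.

We show by induction along the wires that each neuron $h$ ignores every $r\in K\setminus\operatorname{supp}(h)$. An input differs between $X^0$ and $X^r$ only if it lies in $Y_r$, and then $r$ is in its support. For any other $h$, we apply Lemma 8:

- If $O$ is full, take $r'=r$.
- Otherwise, take $r'\in K\setminus\operatorname{supp}(O)$. The vertices $r$ and $r'$ are equal or adjacent, and neither lies in both supports.

It follows that the output ignores $1$, a contradiction. So some full neuron $h$ is non-zero on $X^0$ or on $X^1$.

The orbit of $h$ lies in one layer. Lemma 5 gives $W\ge(q/2k)^{2k}=\Omega(n^k)$, which is (a). Translations preserve both inputs, so by (1) all of $Vh$ is non-zero on the same input. Lemma 5 gives $|Vh|\ge(q/\log_2W)^{2k}$, which is (b).

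*Memory.* Suppose that every neuron has support of size at most $w$, and that every stored neuron has support of size less than $2(k-1)$. We use two properties of $B$.

1. Deleting fewer than $2(k-1)$ vertices leaves $B$ connected. Indeed, at most $k-2$ pairs disappear, so consecutive surviving pairs remain adjacent.
2. All degrees are below $4k$. Deleting one vertex from a connected subgraph with $m\ge4k$ vertices therefore leaves a component of size at least $(m-1)/(4k-1)\ge m/(4k)$.

For a vertex set $T$ with $|T|\le w$, call $r$ *safe for $T$* if it lies in a component of $B-T$ with at least $(4k)^{w-|T|}$ vertices. We show by induction that each neuron $h$ ignores every $r$ that is safe for $\operatorname{supp}(h)$. Inputs are handled as before. For any other $h$, we again apply Lemma 8. Being stored is constant on orbits, so there are two cases.

- *$O$ is stored.* By property 1, $B-\operatorname{supp}(O)$ is connected, and it has at least $2L-2k\ge(4k)^w$ vertices. Any of its vertices $r'$ is safe for $\operatorname{supp}(O)$. Property 1 also gives a path from $r$ to $r'$ avoiding $\operatorname{supp}(h)\cap\operatorname{supp}(O)$.
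- *$O$ is not stored.* Some $g\in O$ feeds $h$ and no other neuron. Every group element fixing $g$ then fixes $h$, so $\operatorname{supp}(h)\subseteq\operatorname{supp}(O)$. Delete the vertices of $\operatorname{supp}(O)\setminus\operatorname{supp}(h)$ one at a time. By property 2, the component of $r$ in $B-\operatorname{supp}(h)$ contains a vertex $r'$ that is safe for $\operatorname{supp}(O)$.

The vertex $1$ is safe for the empty set, so the output ignores it. This is again a contradiction.

Hence one of our two assumptions fails. If some neuron has support larger than $w$, Lemma 5 gives $W=\Omega(q^w)=\Omega(n^C)$. Otherwise some stored neuron has support of size at least $2(k-1)$. Its orbit consists of $\Omega(q^{2(k-1)})=\Omega(n^{k-1})$ stored neurons in one layer. This proves (c). ∎

**Proof of Corollaries 11 and 12.** Combine the theorems with Proposition 3. For the memory bound, choose $C$ larger than the exponent of the architecture's width. On subcubic graphs, the models in Corollary 12 are equivariant networks of width $O(bn)$. Apply Theorem 10 with $k=2$ and Theorem 9 with $k=3$. ∎

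## C Proofs for Section 6 – Rewiring networks

**Proof of Theorem 14.** We work over $\mathbb F_2$ in the complete graph on $\{1,\dots,k\}$. Let $\mathcal T$ be its set of triangles and $\mathcal Z$ its cycle space. The boundary map $\partial:\mathbb F_2^{\mathcal T}\to\mathcal Z$ is surjective. Call $T\subseteq\mathcal T$ *small* if $|T|<k^3/240$, and put
$$\mathcal Z_T=\operatorname{span}\{\partial f:f\notin T\}.$$

**Step 1: a connected core for each small set.** Given a small $T$, call an edge *heavy* if it lies in at least $k/5$ triangles of $T$. Call a vertex *heavy* if it meets at least $k/4$ heavy edges. There are fewer than $k^2/16$ heavy edges, and so fewer than $k/2$ heavy vertices. Let $W_T$ be the graph left after deleting both. Note that $W_T\subseteq W_{T'}$ whenever $T'\subseteq T$.

For vertices $u,v$ of $W_T$, fewer than $k/2+k/4+k/4$ vertices are heavy or joined to $u$ or $v$ by a heavy edge. So $W_T$ is non-empty and has diameter at most two. A breadth-first tree then shows that its cycle space is spanned by cycles of length at most five.

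We fill these cycles with cones, as is standard for complete complexes [16, 21]. Each edge of such a cycle lies in fewer than $k/5$ triangles of $T$. Hence some vertex $y$ forms no triangle of $T$ with any of its edges. The cycle is the sum of $\partial(e\cup\{y\})$ over its edges $e$ not containing $y$. Therefore **the cycle space of $W_T$ lies in $\mathcal Z_T$.**

**Step 2: twisting maps.** Choose a vertex $r_T\in W_T$ for each small $T$. Let $g_T$ be the edge from $1$ to $r_T$, or zero if $r_T=1$. For small sets $T'\subseteq T$, define
$$c(T,T')=g_T+g_{T'}+P\in\mathcal Z,$$
where $P$ is a path from $r_T$ to $r_{T'}$ in $W_{T'}$. Then $c(T,T)=0$. For $T''\subseteq T'\subseteq T$, Step 1 gives
$$c(T,T')+c(T',T'')\equiv c(T,T'')\pmod{\mathcal Z_{T''}}.\tag{3}$$

Let $\Gamma=(\mathbb F_2\wr\mathbb Z_q)^{\mathcal T}$, whose flips form the central subgroup $\mathbb F_2^{\mathcal T}$. Call a finite $\Gamma$-set *tame* if $\ker\partial$ acts trivially on it and all its supports are small. On a tame set, $\mathcal Z$ acts and commutes with $\Gamma$, and $\mathcal Z_T$ fixes every point with support $T$.

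An equivariant map $p$ between tame sets satisfies $\operatorname{supp}(p(x))\subseteq\operatorname{supp}(x)$. Define its *twist* by
$$p^*(x)=c\big(\operatorname{supp}(x),\operatorname{supp}(p(x))\big)\cdot p(x).$$
This map is equivariant. We have $\mathrm{id}^*=\mathrm{id}$ and $p^{**}=p$, and (3) gives $(p'p)^*=p'^*p^*$. Twisting is therefore an automorphism of the category of tame sets, and it fixes every object.

**Step 3: the graphs.** Let $T_v$ and $T_e$ be the sets of triangles containing a vertex $v$ and an edge $e$. They are small, since $k\ge120$. Put
$$Y_e=\mathbb Z_q^{T_e}\times\mathbb F_2,\qquad Y_v=\mathbb Z_q^{T_v}\times\Big\{(z_e)_{e\ni v}:\sum_ez_e=0\Big\}.$$
An element $(\varphi_f,t_f)_f$ of $\Gamma$ acts on these coordinates by
$$a_f\mapsto a_f+t_f,\qquad z_e\mapsto z_e+\sum_{f\in T_e}\varphi_f(a_f).$$
A triangle at $v$ has exactly two edges at $v$, so the parity condition is preserved. The sets $Y_v$ and $Y_e$ are transitive and tame, with supports $T_v$ and $T_e$. For $v\in e$, let $p_{ve}:Y_v\to Y_e$ restrict the coordinates.

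Let $G$ be the graph that Lemma 6 gives for these maps, with sort names as features. Obtain $H$ by twisting every map between adjacent sorts. On a transitive set, a twist only composes the map with a bijection of its target, so $H$ is subcubic too. The group $\Gamma$ acts on both graphs, and the routes in $H$ compute $p_{ve}^*$. Both graphs have $n=\Theta\big(q^{\binom{k-1}2}\big)$ nodes.

Consider the statement that there are $y_v\in Y_v$ such that, for each edge $e=uv$, the routes from $y_u$ and $y_v$ end at the same node of $Y_e$. As in Lemma 7, this is a $k$-variable sentence. It holds in $G$, with all coordinates zero.

If it held in $H$, summing the equations for the coordinates $z_e$ would give
$$\sum_v\sum_{e\ni v}c(T_v,T_e)(e)=0.$$
The edge $e$ is heavy for $T_e$, so the path in $c(T_v,T_e)$ avoids it. Hence $c(T_v,T_e)(e)=g_{T_v}(e)+g_{T_e}(e)$. Each term $g_{T_e}(e)$ occurs twice in the sum and cancels. The vertex $v$ is heavy for $T_v$, so $r_{T_v}\ne v$. Consequently $\sum_{e\ni v}g_{T_v}(e)$ equals one for $v=1$ and zero otherwise. The total is one, so the sentence fails in $H$. Thus $k$-WL separates $G$ and $H$.

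**Step 4: the two runs.** In each run, the action of $\Gamma$ on the input induces an action on all tables. Links are equivariant, features are constant on orbits, and $\ker\partial$ acts trivially.

Suppose that all tables in both runs are tame. We show that the state on $H$ is always $\Gamma$-isomorphic to the state on $G$ with its links twisted. Initially, match the edge $(x,p(x))$ with $(x,p^*(x))$, and likewise for reversed edges. While the claim holds, the histograms agree, so both runs take the same next step.

- *Update.* The cells $p(x)$ and $p^*(x)$ lie in the same orbit and have the same feature. On an orbit $O$, both maps have image $p(O)$ and fibres of size $|O|/|p(O)|$, so the incoming multisets agree. Finally, $p(x)=p'(x)$ holds exactly when $p^*(x)=p'^*(x)$.
- *Bookkeeping.* Twisting is defined pointwise, fixes inclusions and respects composition.
- *Join and merge.* A join is a limit, and a merge is a coequaliser, in the category of finite $\Gamma$-sets. The results in both runs are tame, so they have the same universal properties among tame sets. An automorphism of that category preserves these properties. The twisted result on $G$ is therefore isomorphic to the result on $H$, compatibly with the new links.

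So the histograms never differ. A network that separates $G$ and $H$ must therefore create a cell whose support has size at least $w=\lceil k^3/240\rceil$. By Lemma 5, its table has at least $(q/w)^w$ cells. Since $w/\binom{k-1}2\ge k/120$, this is $\Omega(n^{k/120})$. ∎
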